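\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\SOL}{{\rm SOL}(F,G,K)}

\begin{document}

\begin{center}
{\large\bf A short proof of nonemptiness and compactness of the solution set
of generalized polynomial complementarity problems}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
Ling, Ling and He proved that a {\it generalized polynomial complementarity
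problem} (GPCP) has a nonempty compact solution set if its leading tensors form
a cone {\bf ER} pair and, when their orders differ, the one of larger order is
positive definite. In this paper, we derive their theorem in a few lines from
Brouwer's fixed point theorem. We homogenize the two polynomials separately
before projecting onto the cone, after which one compactness argument gives
both existence and boundedness of solutions. The proof uses no topological
degree, homotopy, exceptional family or case distinction, and it does not need
the positive definiteness. We also shorten the proof of their global
Lipschitzian error bound.

\section{Introduction}\label{Intro}

For a closed convex cone $K\subset\R^n$ with dual cone
$K^*:=\{\bm z\in\R^n\mid\langle\bm y,\bm z\rangle\ge0\ \ \forall\,\bm y\in K\}$,
consider the set of complementary pairs
$$
C_K:=\{(\bm y,\bm z)\in K\times K^*\mid\langle\bm y,\bm z\rangle=0\}.
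$$
The {\it generalized complementarity problem} for two maps $F,G:\R^n\to\R^n$
asks for a point of
$$
\SOL:=\{\bm x\in\R^n\mid(F(\bm x),G(\bm x))\in C_K\}.
$$
It is a {\it generalized polynomial complementarity problem} (GPCP) when
\begin{equation}\label{FG}
F(\bm x)=\sum_{k=1}^{m-1}\A^{(k)}\bm x^{m-k}+\bm a
\quad{\rm and}\quad
G(\bm x)=\sum_{k=1}^{l-1}\B^{(k)}\bm x^{l-k}+\bm b,
\end{equation}
where $m,l\ge2$, $\bm a,\bm b\in\R^n$, and $\A^{(k)}$, $\B^{(k)}$ are tensors
of orders $m-k+1$ and $l-k+1$. The choice $K=\R^n_+$, $G(\bm x)=\bm x$ gives
Gowda's {\it polynomial complementarity problem} (PCP) \cite{G17}, which in
turn contains the {\it tensor complementarity problem} (TCP).

Building on the exceptionally regular functions of Zhao and Isac \cite{ZI00},
Wang, Huang and Bai \cite{WHB16} defined {\bf ER}-tensors and showed that their
TCPs have nonempty compact solution sets. Ling, Ling and He \cite{LLH19} carried
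the notion over to tensor pairs and general cones (Definition \ref{ER} below).
Their main theorem \cite[Theorem 3.1]{LLH19} states that $\SOL$ is nonempty and
compact if $(\A^{(1)},\B^{(1)})$ is an ${\bf ER}^K$-tensor pair and
\begin{itemize}
\item[(H)] either $m=l$, or the leading tensor of larger order has even order
and is positive definite.
\end{itemize}
Their proof first obtains, by degree theory, the alternative of Kalashnikov and
Isac \cite{KI02} between a solution and an exceptional family of elements. It
then estimates the multipliers of such a family, in two cases according to (H),
and passes to a limit. Boundedness of the solution set takes a further limit
argument.

A second route is that of Gowda \cite[Theorem 3.1]{G17}, extended to two
polynomials over $\R^n_+$ by Pham and Nguyen
\cite[Propositions 4.3 and 4.4]{PN19}. One deforms the problem to its leading
part, bounds the zeros of this homotopy by a normalization argument, and invokes
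the invariance of the degree. To reach the theorem above in this way, one still
has to compute the degree of the leading part by another homotopy. Degree theory
is also the tool of Zheng, Huang and Ma \cite{ZHM20}, who broadened the
existence result of \cite{LLH19}. We have not seen the full text of
\cite{ZHM20}, and we claim no priority for the removal of (H).

In this paper, our contribution lies in the proofs. (i) We prove
\cite[Theorem 3.1]{LLH19}, for every closed convex cone and without (H), from
the projection onto $K$ and Brouwer's theorem alone. The ingredients are
familiar. The reformulation by projection is standard \cite{FP03}. Scaling $F$
and $G$ by different powers occurs in the limit arguments of
\cite{G17,LLH19,PN19}. Applying Brouwer's theorem to a normalized vector field
is a textbook device \cite[Section 9.1]{E98}. The simplification comes from
scaling \emph{before} projecting: the multiplier that has to be estimated in
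\cite{LLH19} is then replaced by an explicit continuous function on a compact
set. (ii) We condense the two-stage proof of the error bound
\cite[Theorem 5.4]{LLH19}, first local and then global, into a single step.

Section \ref{Prelim} collects the tools and definitions. Sections \ref{NC} and
\ref{EB} carry out (i) and (ii), respectively, and Section \ref{Concl} sums up.

\medskip
{\bf Notation}. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the
closed unit ball of $\R^n$, $\mathbb S$ for the unit sphere, and
$[n]:=\{1,\ldots,n\}$. Minima and maxima of vectors are componentwise, and
$[\bm x]_+:=\max\{\bm x,\bm 0\}$. The real tensors $\A=(a_{j_1\ldots j_m})$ of
order $m$ and dimension $n$ form the space $\mathbb T_{m,n}$, and
$$
(\A\bm x^{m-1})_j:=\sum_{j_2,\ldots,j_m\in[n]}
a_{jj_2\ldots j_m}x_{j_2}\cdots x_{j_m},\qquad j\in[n].
$$

\section{Preliminaries}\label{Prelim}

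We rely on two classical results. The first is Brouwer's theorem
\cite[Section 8.1]{E98}: every continuous map $\mathbb B\to\mathbb B$ has a
fixed point. The second concerns the nearest point projection $P_K$ (see
\cite{FP03}): it is continuous, and $\bm p=P_K(\bm x)$ if and only if
\begin{equation}\label{proj}
\bm p\in K\quad{\rm and}\quad
\langle\bm p-\bm x,\bm q-\bm p\rangle\ge0\ \ \mbox{for all }\bm q\in K.
\end{equation}

Note that $C_K$ is closed, and that it is preserved when the two members of a
pair are multiplied by positive numbers, \emph{not necessarily equal}. The next
lemma, a form of Moreau's decomposition \cite{M62}, says that exactly one common
shift makes a given pair complementary.

\begin{lemma}\label{shift}
For all $\bm y,\bm z,\bm d\in\R^n$,
$$
(\bm y+\bm d,\bm z+\bm d)\in C_K
\quad\Longleftrightarrow\quad
\bm d=P_K(\bm y-\bm z)-\bm y.
$$
\end{lemma}

\begin{proof}
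If \eqref{proj} holds, the choices $\bm q=\bm 0$ and $\bm q=2\bm p$ give
$\langle\bm p-\bm x,\bm p\rangle=0$, and then \eqref{proj} gives
$\bm p-\bm x\in K^*$. Thus $(\bm p,\bm p-\bm x)\in C_K$. Conversely, this
inclusion clearly implies \eqref{proj}. Now take $\bm p=\bm y+\bm d$ and
$\bm x=\bm y-\bm z$.
\end{proof}

\begin{definition}[\cite{LLH19}]\label{ER}
For $(\A,\B)\in\mathbb T_{m,n}\times\mathbb T_{l,n}$, consider the inclusion
\begin{equation}\label{ERincl}
(\A\bm x^{m-1}+v\bm x,\ \B\bm x^{l-1}+t\bm x)\in C_K.
\end{equation}
The pair is called
\begin{itemize}
\item[(i)] an ${\bf ER}^K$-tensor pair if \eqref{ERincl} with $v,t\ge0$ forces
$\bm x=\bm 0$;
\item[(ii)] an ${\bf R}_0^K$-tensor pair if \eqref{ERincl} with $v=t=0$ forces
$\bm x=\bm 0$.
\end{itemize}
The superscript is dropped when $K=\R^n_+$.
\end{definition}

\section{Nonemptiness and compactness of the solution set}\label{NC}

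The following statement is \cite[Theorem 3.1]{LLH19} with hypothesis (H)
deleted.

\begin{theorem}\label{main}
Let $K\subset\R^n$ be a closed convex cone, and let $F$ and $G$ be given by
\eqref{FG}. If $(\A^{(1)},\B^{(1)})$ is an ${\bf ER}^K$-tensor pair, then $\SOL$
is nonempty and compact.
\end{theorem}

\begin{proof}
The expressions
$$
f(\bm u,s):=s^{m-1}F(\bm u/s)\quad{\rm and}\quad g(\bm u,s):=s^{l-1}G(\bm u/s)
$$
are polynomials in $(\bm u,s)\in\R^n\times\R$, with
$f(\bm u,0)=\A^{(1)}\bm u^{m-1}$ and $g(\bm u,0)=\B^{(1)}\bm u^{l-1}$. Hence
$w:=P_K(f-g)-f$ is continuous on $\R^n\times\R$. By Lemma \ref{shift} with
$\bm d=\bm 0$ and the scaling invariance of $C_K$,
\begin{equation}\label{zero}
w(\bm u,s)=\bm 0\quad\Longleftrightarrow\quad\bm u/s\in\SOL\qquad(s>0).
\end{equation}
Consider the compact, possibly empty, set
$$
E:=\big\{(\bm u,s)\in\mathbb S\times[0,1]\ \big|\
w(\bm u,s)=\|w(\bm u,s)\|\,\bm u\big\}.
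$$
If $(\bm u,0)\in E$, then Lemma \ref{shift} with $\bm d=t\bm u$, where
$t:=\|w(\bm u,0)\|$, gives
$$
(\A^{(1)}\bm u^{m-1}+t\bm u,\ \B^{(1)}\bm u^{l-1}+t\bm u)\in C_K,
$$
which the ${\bf ER}^K$ property forbids. By compactness, there is therefore an
$\varepsilon\in(0,1)$ such that
\begin{equation}\label{gap}
s>\varepsilon\quad\mbox{for all }(\bm u,s)\in E.
\end{equation}

If $\SOL$ were empty, then by \eqref{zero} the map
$\bm u\mapsto w(\bm u,\varepsilon)/\|w(\bm u,\varepsilon)\|$ would be well
defined and continuous from $\mathbb B$ to $\mathbb S$. By Brouwer's theorem it
would have a fixed point $\bm u$, so that $(\bm u,\varepsilon)\in E$, contrary
to \eqref{gap}.

If a solution $\bm x$ had $\|\bm x\|\ge1/\varepsilon$, then by \eqref{zero} the
point $(\bm x/\|\bm x\|,1/\|\bm x\|)$ would be a zero of $w$ and would thus lie
in $E$, again contrary to \eqref{gap}. So $\SOL$ is bounded, and it is closed
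because $C_K$ is closed.
\end{proof}

\begin{remark}
The exceptional families in \cite{LLH19} add the same vector $\mu\bm x$ to
$F(\bm x)$ and $G(\bm x)$, although these grow at different rates when $m\ne l$.
Hypothesis (H) serves there to control $\mu$. Above, the common vector is added
to $f$ and $g$, which are both continuous up to $s=0$, and no estimate is
called for. Moreover, Definition \ref{ER}(i) was used only for unit vectors and
$v=t$.
\end{remark}

\begin{exam}
Let $K=\R^n_+$, $m=5$ and $l=4$, with $(\A^{(1)}\bm x^4)_j=x_j^4$ and
$(\B^{(1)}\bm x^3)_j=x_j^3$. If \eqref{ERincl} holds for this pair with
$v,t\ge0$, then $x_j^3+tx_j\ge0$ gives $x_j\ge0$ for every $j$. Orthogonality
then gives $\sum_jx_j^7\le0$, so $\bm x=\bm 0$. Thus Theorem \ref{main} applies
with arbitrary lower order terms, while (H) fails.
\end{exam}

\begin{remark}
A tool of the strength of Brouwer's theorem cannot be avoided, since the case
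$m=l$ of Theorem \ref{main} already implies it. Indeed, let $Q$ be a polynomial
map of degree at most $d$ that sends $\mathbb B$ into its interior. For an
integer $k>d$, take
$$
F(\bm x)=G(\bm x)=(1+\|\bm x\|^{2k})\bm x-Q(\bm x).
$$
The leading pair is ${\bf ER}^K$, because
$(\|\bm x\|^{2k}+v)(\|\bm x\|^{2k}+t)\|\bm x\|^2>0$ for $\bm x\ne\bm 0$. So
there is a solution $\bm x^{(k)}$, and orthogonality gives
$F(\bm x^{(k)})=\bm 0$. Hence
$$
\|\bm x^{(k)}\|+\|\bm x^{(k)}\|^{2k+1}=\|Q(\bm x^{(k)})\|
\le c\max\{1,\|\bm x^{(k)}\|\}^d,
$$
with $c$ independent of $k$. It follows that $\limsup_k\|\bm x^{(k)}\|\le1$, so
a subsequence tends to some $\bar{\bm x}\in\mathbb B$, and
$\|\bar{\bm x}\|\le\|Q(\bar{\bm x})\|<1$. Along this subsequence
$\|\bm x^{(k)}\|^{2k}\to0$, whence $Q(\bar{\bm x})=\bar{\bm x}$. By the
Weierstrass approximation theorem, every continuous $h:\mathbb B\to\mathbb B$ is
a uniform limit of such maps $Q$, and an accumulation point of their fixed
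points is fixed by $h$.
\end{remark}

\section{Error bound analysis}\label{EB}

In this section $K=\R^n_+$, and $F$ and $G$ are given by \eqref{FG}. Put
$$
\Omega:={\rm SOL}(F,G,\R^n_+),\qquad
M(\bm x):=\min\{F(\bm x),G(\bm x)\},\qquad r(\bm x):=\|M(\bm x)\|.
$$
The natural residual $r$ is continuous and vanishes exactly on $\Omega$. It is a
{\it global Lipschitzian error bound} if there is a $c>0$ with
${\rm dist}(\bm x,\Omega)\le c\,r(\bm x)$ for all $\bm x\in\R^n$. The two
hypotheses below are Assumption 5.2 and Condition 5.1 of \cite{LLH19}, where the
first is adapted from Huang \cite{H05}.

\begin{assumption}\label{loc}
Whenever $\bm x^{(i)}\to\bar{\bm x}\in\Omega$ with $\bm x^{(i)}\ne\bar{\bm x}$,
there is a $j\in[n]$ for which some subsequence of
$M_j(\bm x^{(i)})/\|\bm x^{(i)}-\bar{\bm x}\|$ has a nonzero limit.
\end{assumption}

\begin{condition}\label{inf}
Whenever $\|\bm x^{(i)}\|\to\infty$ and
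\begin{equation}\label{neg}
\frac{[-F(\bm x^{(i)})]_+}{\|\bm x^{(i)}\|}\to\bm 0,\qquad
\frac{[-G(\bm x^{(i)})]_+}{\|\bm x^{(i)}\|}\to\bm 0,
\end{equation}
there is a $j\in[n]$ with $\limsup_iM_j(\bm x^{(i)})/\|\bm x^{(i)}\|>0$.
\end{condition}

We now reprove Lemma 5.3 and Theorem 5.4 of \cite{LLH19}.

\begin{lemma}\label{R0}
Condition \ref{inf} is satisfied whenever $(\A^{(1)},\B^{(1)})$ is an
${\bf R}_0$-tensor pair.
\end{lemma}

\begin{proof}
Let $\{\bm x^{(i)}\}$ violate the condition, and put
$\bm d^{(i)}:=M(\bm x^{(i)})$. Each component of $\bm d^{(i)}/\|\bm x^{(i)}\|$
has upper limit at most $0$ and, by \eqref{neg}, lower limit at least $0$. So
$\bm d^{(i)}/\|\bm x^{(i)}\|\to\bm 0$. By the definition of $M$ and the scaling
invariance of $C_K$,
$$
\left(\frac{F(\bm x^{(i)})-\bm d^{(i)}}{\|\bm x^{(i)}\|^{m-1}},\
\frac{G(\bm x^{(i)})-\bm d^{(i)}}{\|\bm x^{(i)}\|^{l-1}}\right)\in C_K.
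$$
Take a subsequence with $\bm x^{(i)}/\|\bm x^{(i)}\|\to\bm u\in\mathbb S$. Since
$m,l\ge2$, we obtain $(\A^{(1)}\bm u^{m-1},\B^{(1)}\bm u^{l-1})\in C_K$ in the
limit, so the pair is not ${\bf R}_0$.
\end{proof}

\begin{theorem}\label{bound}
If $\Omega\ne\emptyset$ and both Assumption \ref{loc} and Condition \ref{inf}
hold, then $r$ is a global Lipschitzian error bound.
\end{theorem}

\begin{proof}
Otherwise there are points $\bm x^{(i)}$ with
${\rm dist}(\bm x^{(i)},\Omega)>i\,r(\bm x^{(i)})$. They lie outside $\Omega$,
and
\begin{equation}\label{small}
\frac{r(\bm x^{(i)})}{\|\bm x^{(i)}-\bm z\|}\to0
\quad\mbox{for every }\bm z\in\Omega.
\end{equation}
After passing to a subsequence, one of two cases occurs.

{\bf Case} (i): $\bm x^{(i)}\to\bar{\bm x}$. Then \eqref{small}, for any one
$\bm z\in\Omega$, gives $r(\bar{\bm x})=0$. So $\bar{\bm x}\in\Omega$, and
\eqref{small} with $\bm z=\bar{\bm x}$ contradicts Assumption \ref{loc}.

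{\bf Case} (ii): $\|\bm x^{(i)}\|\to\infty$. Then \eqref{small} gives
$M(\bm x^{(i)})/\|\bm x^{(i)}\|\to\bm 0$. Since $[-F]_+$ and $[-G]_+$ are
componentwise at most $[-M]_+$, the sequence satisfies \eqref{neg}, and so it
violates Condition \ref{inf}.
\end{proof}

An {\bf ER}-tensor pair is in particular an ${\bf R}_0$-tensor pair. Combining
Theorem \ref{main}, Lemma \ref{R0} and Theorem \ref{bound} therefore gives the
following result, which contains both Theorem 5.5 and Theorem 5.6 of
\cite{LLH19}.

\begin{corollary}
If $(\A^{(1)},\B^{(1)})$ is an ${\bf ER}$-tensor pair and Assumption \ref{loc}
holds, then $r$ is a global Lipschitzian error bound.
\end{corollary}

\section{Conclusion}\label{Concl}

Once $F$ and $G$ are homogenized separately, the ${\bf ER}^K$ property keeps a
single compact set away from the hyperplane $s=0$. This fact bounds the
solutions of the GPCP and, through Brouwer's theorem, produces one. The
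existence theorem of Ling, Ling and He, and the error bound built on it, thus
hold with no restriction on the orders and no definiteness assumption on the
leading tensors.

\begin{thebibliography}{99}

\bibitem{E98}
L.C. Evans, \textit{Partial Differential Equations}, American Mathematical
Society, Providence, 1998.

\bibitem{FP03}
F. Facchinei and J.S. Pang, \textit{Finite-Dimensional Variational Inequalities
and Complementarity Problems}, Springer, New York, 2003.

\bibitem{G17}
M.S. Gowda, Polynomial complementarity problems, \textit{Pac. J. Optim.} 13
(2017), 227--241; arXiv:1609.05267.

\bibitem{H05}
Z.H. Huang, Global Lipschitzian error bounds for semidefinite complementarity
problems with emphasis on NCPs, \textit{Appl. Math. Comput.} 162 (2005),
1237--1258.

\bibitem{KI02}
V.V. Kalashnikov and G. Isac, Solvability of implicit complementarity problems,
\textit{Ann. Oper. Res.} 116 (2002), 199--221.

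\bibitem{LLH19}
L.Y. Ling, C. Ling and H.J. He, Properties of the solution set of generalized
polynomial complementarity problems, arXiv:1905.00670 (2019).

\bibitem{M62}
J.J. Moreau, D\'ecomposition orthogonale d'un espace hilbertien selon deux
c\^ones mutuellement polaires, \textit{C. R. Acad. Sci. Paris} 255 (1962),
238--240.

\bibitem{PN19}
T.S. Pham and C.H. Nguyen, Complementary problems with polynomial data,
arXiv:1908.00332 (2019).

\bibitem{WHB16}
Y. Wang, Z.H. Huang and X.L. Bai, Exceptionally regular tensors and tensor
complementarity problems, \textit{Optim. Methods Softw.} 31 (2016), 815--828.

\bibitem{ZI00}
Y.B. Zhao and G. Isac, Quasi-$P_*$-maps, $P(\tau,\alpha,\beta)$-maps,
exceptional family of elements, and complementarity problems,
\textit{J. Optim. Theory Appl.} 105 (2000), 213--231.

\bibitem{ZHM20}
M.M. Zheng, Z.H. Huang and X.X. Ma, Nonemptiness and compactness of solution
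sets to generalized polynomial complementarity problems,
\textit{J. Optim. Theory Appl.} 185 (2020), 80--98.

\end{thebibliography}

\end{document}
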